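\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\SM}{\mathcal{S}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\Tfed}{\mathcal{T}_{\mathrm{fed}}}
\newcommand{\gfed}{\gamma_{\mathrm{fed}}}
\newcommand{\Nmin}{N_{\min}}

\title{A Short Proof for Federated Control\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the federated control problem of Jin, Peng, Zhang and Zhang, in which agents confined to different regions of a Markov Decision Process learn its optimal Q function by periodic averaging. We give a one-page proof of their main theorem, the sample complexity of FedQ-SynQ. The proof couples the algorithm with a second run that uses the same samples but has the optimal value function in its targets. Hoeffding's inequality controls the second run, and a deterministic induction controls the gap between the runs. No martingale inequality or estimate of client drift is needed. The argument also removes one restriction on the number of local steps, which lowers the number of communication rounds from $\tilde O(\frac{1}{1-\gamma}\max\{\frac1{1-\gamma},\Nmin\})$ to $\tilde O(\frac{\Nmin}{1-\gamma})$, where $\Nmin$ is the least number of agents covering a state. We also include a short proof of their bound for a general oracle.
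\end{abstract}

\section{Introduction}
When a reinforcement learning (RL) problem is too large for one learner, its state space can be shared among several agents. Jin et al.~\cite{jin} model this as \emph{federated control}: the $k$-th of $N$ agents samples only in a region $\SM_k$, and the agents exchange Q functions through a protocol called FedQ. Their main theorem concerns FedQ-SynQ, in which every agent takes $E$ steps of synchronous Q-learning with step size $\eta$ between exchanges. It states that $\tilde O\big(\frac{|\SM_k||\AM|}{\Nmin\varepsilon^2(1-\gamma)^5}\big)$ samples at agent $k$ suffice for accuracy $\varepsilon$.

Their proof adapts the analysis of Woo et al.~\cite{woo} for agents that see every state; see also \cite[Chapter 7]{chen} for that setting. It splits the error of the averaged iterate into three terms and bounds the noise term by Freedman's inequality. It then estimates how far each agent drifts from the last average, which takes two more concentration bounds and an induction on local errors. Finally, it solves a delayed recursion over windows of tuned length. Wang et al.~\cite{wang}, who allow the agents different transition kernels, evaluate the noise at the optimal value function and use Hoeffding's inequality in place of Freedman's, but they keep the drift estimates. All three analyses assume $\eta(E-1)=O(\frac{1-\gamma}{\gamma})$. Other work changes the algorithm, through variance reduction \cite{salgia}, compression \cite{beik} or robustness to adversarial agents \cite{maity}.

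We avoid the drift estimates by never comparing an agent with the average. Each agent is compared with its own counterpart in a \emph{reference run}, which has the same samples and the same communication schedule but uses $V^\star$ in its targets. The reference run is linear, so each of its entries is a weighted sum of independent variables. The gap between the two runs contracts in every round, up to the error of the reference run.

Subtracting an averaged noise sequence is a classical device for a single agent \cite{jaakkola,tsitsiklis}, used recently in \cite{bravo,chandak}. The closest earlier argument is the sandwich theorem of Wainwright \cite[Theorem 1]{wainwright}, which also evaluates the noise at $Q^\star$; for $N=E=1$ our proof is essentially his. Our addition is to pass the auxiliary sequence through the same local updates and aggregations as the algorithm. To our knowledge, this route has not been taken for FedQ-SynQ or for its special case with unrestricted agents.

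Our contributions are as follows.
\begin{itemize}
\item We prove the sample complexity of FedQ-SynQ \cite[Theorems 5.2 and C.1]{jin} from the Bellman equation and Hoeffding's inequality alone. The proof is in Appendix~\ref{app:synq} and does not use the other appendices.
\item We obtain an error bound for every $\eta\in(0,1]$ and every $E$. For disjoint regions, it reduces the number of rounds from $\tilde O((1-\gamma)^{-2})$ to $\tilde O((1-\gamma)^{-1})$.
\item We give a condensed proof of the general bound for FedQ-X \cite[Theorem 5.1]{jin}, so that both sample complexity results of that paper are covered.
\end{itemize}

\section{Preliminaries}
\subsection{Markov Decision Processes}
Let $\langle\SM,\AM,\RM,\PM,\gamma\rangle$ be a Markov Decision Process (MDP) with finite state and action spaces, rewards $\RM(s,a)\in[0,1]$, transition kernel $\PM$ and discount factor $\gamma\in(0,1)$. Its optimal Q function has entries in $[0,\frac1{1-\gamma}]$ and satisfies the Bellman equation
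\begin{equation}\label{eq:bellman}
Q^\star(s,a)=\RM(s,a)+\gamma\sum_{s'}\PM(s'|s,a)V^\star(s'),\qquad V^\star(s)=\max_aQ^\star(s,a).
\end{equation}
For any table $Q$ and any state $s$,
\begin{equation}\label{eq:max}
\big|\max_aQ(s,a)-V^\star(s)\big|\le\max_a|Q(s,a)-Q^\star(s,a)|.
\end{equation}
We write $\|\cdot\|$ for the maximum norm, and $\tilde O$ hides logarithmic factors. Throughout, $\delta\in(0,1)$, $\varepsilon\in(0,\frac1{1-\gamma})$ and
\[
\ell:=\log\frac{2}{\varepsilon(1-\gamma)}.
\]

\subsection{Hoeffding's Inequality}
Let $\xi_1,\dots,\xi_n$ be independent with mean zero, each taking values in an interval of length $b$. Let $c_1,\dots,c_n$ be constants with $\sum_ic_i^2\le v$. Then for every $L>0$, by \cite[Theorem 2]{hoeffding},
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big|\sum_ic_i\xi_i\Big|>b\sqrt{vL/2}\Big)\le2e^{-L}.
\end{equation}

\section{Federated Control in MDPs}
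The definitions in this section and the next are those of \cite{jin}. A federated control problem is an MDP together with regions $\SM_1,\dots,\SM_N$ whose union is $\SM$. Agent $k$ can sample from $\PM(\cdot|s,a)$ only when $s\in\SM_k$. Put
\[
I(s):=\{k:s\in\SM_k\},\qquad N(s):=|I(s)|,\qquad \Nmin:=\min_sN(s),
\]
and let $\|\cdot\|_{\SM_k}$ be the maximum norm over $\SM_k\times\AM$.

The \emph{leakage probability} of a pair $(s,a)\in\SM_k\times\AM$ is $\sum_{s'\notin\SM_k}\PM(s'|s,a)$. Let $p_{\max}$ be its maximum over all agents and pairs, and set
\[
\gfed:=\frac{\gamma p_{\max}}{1-\gamma+\gamma p_{\max}},\qquad
\kappa:=\frac1{1-\gfed}=1+\frac{\gamma p_{\max}}{1-\gamma}.
\]

\section{The FedQ Protocol}
In round $r=0,\dots,R-1$, every agent receives the global table $Q_r$. Agent $k$ trains locally and returns a table $U_r^k$ on $\SM_k\times\AM$. Each entry is then averaged over the agents that cover it:
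\begin{equation}\label{eq:agg}
Q_{r+1}(s,a)=\frac1{N(s)}\sum_{k\in I(s)}U_r^k(s,a).
\end{equation}

\subsection{Local MDPs and FedQ-X}
Given a table $Q$, the local MDP of agent $k$ follows $\RM$ and $\PM$ inside $\SM_k$. On reaching a state $s'\notin\SM_k$, it pays $\max_{a'}Q(s',a')$ and stops. Its optimal Q function $U=\Tfed^k(Q)$ therefore satisfies, on $\SM_k\times\AM$,
\begin{equation}\label{eq:localbellman}
U(s,a)=\RM(s,a)+\gamma\sum_{s'\in\SM_k}\PM(s'|s,a)\max_{a'}U(s',a')+\gamma\sum_{s'\notin\SM_k}\PM(s'|s,a)\max_{a'}Q(s',a').
\end{equation}
In FedQ-X, the table $U_r^k$ is an estimate of $\Tfed^k(Q_r)$ computed by an RL oracle $X$ from fresh samples.

\subsection{FedQ-SynQ}
Fix a step size $\eta\in(0,1]$ and a number $E\ge1$ of local steps, and let $T=ER$. At each time $t=0,\dots,T-1$, agent $k$ draws $s_t^k(s,a)\sim\PM(\cdot|s,a)$ for every $(s,a)\in\SM_k\times\AM$. All draws are independent. In round $r$ the agent starts from $Q_{r,0}^k=Q_r$ and, for $e=0,\dots,E-1$ and $s\in\SM_k$, sets
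\begin{equation}\label{eq:update}
Q_{r,e+1}^k(s,a)=(1-\eta)Q_{r,e}^k(s,a)+\eta\Big[\RM(s,a)+\gamma\max_{a'}Q_{r,e}^k\big(s_{rE+e}^k(s,a),a'\big)\Big].
\end{equation}
Its entries with $s\notin\SM_k$ stay frozen during the round. It returns $U_r^k=Q_{r,E}^k$ on $\SM_k\times\AM$. In total, agent $k$ uses $|\SM_k||\AM|T$ samples.

\section{Analysis of FedQ}
We first treat exact local solutions, then a general oracle, and finally FedQ-SynQ. The proofs are in Appendices~\ref{app:op}, \ref{app:x} and~\ref{app:synq}, respectively.

\subsection{Convergence of FedQ}
\begin{lem}[Contraction towards $Q^\star$]\label{lem:contract}
For every agent $k$ and every table $Q$,
\[
\|\Tfed^k(Q)-Q^\star\|_{\SM_k}\le\gfed\|Q-Q^\star\|.
\]
\end{lem}
The average \eqref{eq:agg} preserves this bound, so FedQ with exact local solutions converges to $Q^\star$ at rate $\gfed\le\gamma$.

\subsection{Sample Complexity of FedQ-X}
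\begin{asmp}[Sample complexity of the oracle]\label{asmp:x}
On an MDP with $n$ states and rewards in $[0,1]$, and for any $\varepsilon$ and $\delta$, the oracle $X$ uses $\tilde O\big(\frac{n|\AM|}{\varepsilon^2(1-\gamma)^m}\big)$ samples. It returns a table with entries in $[0,\frac1{1-\gamma}]$, such as the Q function of a policy, which is within $\varepsilon$ of the optimal Q function with probability at least $1-\delta$.
\end{asmp}

\begin{thm}[Sample complexity of FedQ-X]\label{thm:x}
Let Assumption~\ref{asmp:x} hold and let $0\le Q_0\le\frac1{1-\gamma}$. With $R=\lceil\kappa\ell\rceil$ rounds and
\[
\tilde O\Big(\frac{\kappa^3|\SM_k||\AM|}{\varepsilon^2(1-\gamma)^m}\Big)
\]
samples at agent $k$, FedQ-X achieves $\|Q_R-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.
\end{thm}

\begin{rem}
This is the bound derived in \cite[Appendix B]{jin}. The statement there abbreviates $\kappa$ to $\frac{p_{\max}}{1-\gamma}$, which is valid up to a factor of $2$ when $p_{\max}\ge1-\gamma$. In general the additive $1$ in $\kappa$ must be kept, since the numbers of rounds and samples cannot tend to zero with $p_{\max}$.
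\end{rem}

We now come to the main theorem.

\begin{thm}[Sample complexity of FedQ-SynQ]\label{thm:synq}
Let $0\le Q_0\le\frac1{1-\gamma}$. For suitable $\eta$ and $E$, FedQ-SynQ achieves $\|Q_R-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$, using $R=\tilde O\big(\frac{\Nmin}{1-\gamma}\big)$ rounds and
\[
\tilde O\Big(|\SM_k||\AM|\max\Big\{\frac1{\Nmin\varepsilon^2(1-\gamma)^5},\ \frac1{1-\gamma}\Big\}\Big)
\]
samples at agent $k$.
\end{thm}

\begin{rem}
Jin et al.\ take $\eta=\tilde\Theta(\Nmin\varepsilon^2(1-\gamma)^4)$, and their proof requires $\eta\le\frac12$. In that range the first term of the maximum dominates up to logarithms, so the sample complexity is exactly theirs. Outside it the second term cannot be omitted (Remark~\ref{rem:necessary}). We do not need their hypothesis that every region has positive leakage. Their version with explicit constants is recovered in Remark~\ref{rem:recover}.
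\end{rem}

\section{Conclusion}
The guarantee for FedQ-SynQ follows from one coupling, one concentration bound and one induction. The number of local steps affects the noise only through a sum of squared weights, at most $\eta/\Nmin+\eta^2(E-1)$. The first term comes from samples that have been averaged, and the second from samples that have not yet been shared. The speedup by $\Nmin$ holds as long as the second term is no larger than the first.

\appendix

\section{Contraction of the Local Bellman Operators}\label{app:op}
This appendix and the next condense the argument of \cite[Appendices A and B]{jin}. Comparing directly with $Q^\star$ at a maximizing pair removes the case analysis and the separate identification of the fixed point.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $d=\|\Tfed^k(Q)-Q^\star\|_{\SM_k}$ be attained at a pair with leakage probability $p$. Subtract \eqref{eq:bellman} from \eqref{eq:localbellman} at that pair and apply \eqref{eq:max}:
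\[
d\le\gamma(1-p)\,d+\gamma p\,\|Q-Q^\star\|.
\]
Hence $d\le\frac{\gamma p}{1-\gamma+\gamma p}\|Q-Q^\star\|$. The fraction increases with $p$, so it is at most $\gfed$.
\end{proof}

\section{Sample Complexity of FedQ-X}\label{app:x}
\begin{proof}[Proof of Theorem~\ref{thm:x}]
Every $Q_r$ has entries in $[0,\frac1{1-\gamma}]$, so the local MDP can be presented to $X$ with $|\SM_k|+2$ states and rewards in $[0,1]$. To do so, add two absorbing states with rewards $1$ and $0$. Redirect a transition to $s'\notin\SM_k$ to the first of them with probability $(1-\gamma)\max_{a'}Q_r(s',a')$, and to the second otherwise. This leaves \eqref{eq:localbellman} unchanged, and each simulated transition costs at most one sample.

Call $X$ with accuracy $\frac{\varepsilon}{2\kappa}$ and failure probability $\frac\delta{NR}$, conditionally on the earlier rounds. With probability at least $1-\delta$, all $NR$ calls succeed. In that case Lemma~\ref{lem:contract} and \eqref{eq:agg} give
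\[
\|Q_{r+1}-Q^\star\|\le\Big(1-\frac1\kappa\Big)\|Q_r-Q^\star\|+\frac{\varepsilon}{2\kappa}.
\]
Therefore $\|Q_R-Q^\star\|\le\frac{e^{-R/\kappa}}{1-\gamma}+\frac\varepsilon2\le\varepsilon$. Agent $k$ makes $R=\lceil\kappa\ell\rceil$ calls, each with $\tilde O\big(\frac{\kappa^2|\SM_k||\AM|}{\varepsilon^2(1-\gamma)^m}\big)$ samples.
\end{proof}

\section{Sample Complexity of FedQ-SynQ}\label{app:synq}
We prove an explicit bound and then choose the parameters.

\begin{thm}[Error of FedQ-SynQ]\label{thm:explicit}
Let $\eta\in(0,1]$, $E,R\ge1$, $T=ER$ and $L\ge\log\frac{2|\SM||\AM|NT}{\delta}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|Q_R-Q^\star\|\le\exp\Big(-\frac{(1-\gamma)\eta T}{1+\eta(E-1)}\Big)\|Q_0-Q^\star\|
+\frac{\gamma}{(1-\gamma)^2}\sqrt{\frac L2\Big(\frac\eta\Nmin+\eta^2(E-1)\Big)}.
\end{equation}
The right-hand side is at most $\varepsilon$ if $0\le Q_0\le\frac1{1-\gamma}$ and
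\begin{equation}\label{eq:cond}
\eta\le\frac{\Nmin\varepsilon^2(1-\gamma)^4}{4L},\qquad
E\le1+\frac1{\eta\Nmin},\qquad
(1-\gamma)\eta T\ge2\ell.
\end{equation}
\end{thm}

\begin{proof}
\textbf{The reference run.}
Define tables $Y_r$ and $Y_{r,e}^k$ in the same way as $Q_r$ and $Q_{r,e}^k$, with the same samples, the same frozen positions and the same aggregation. Make two changes: start from $Y_0=Q^\star$, and replace \eqref{eq:update} by
\begin{equation}\label{eq:ref}
Y_{r,e+1}^k(s,a)=(1-\eta)Y_{r,e}^k(s,a)+\eta\Big[\RM(s,a)+\gamma V^\star\big(s_{rE+e}^k(s,a)\big)\Big],\qquad s\in\SM_k.
\end{equation}
Put $v:=\frac\eta\Nmin+\eta^2(E-1)$ and $w:=\frac\gamma{1-\gamma}\sqrt{vL/2}$.

\medskip\noindent\textbf{Bounding $Y-Q^\star$.}
Fix $(s,a)$ and omit it from the notation. For $k\in I(s)$ and $0\le t<T$, let
\[
\xi_t^k:=\RM+\gamma V^\star(s_t^k)-Q^\star.
\]
These variables are independent, have mean zero by \eqref{eq:bellman}, and lie in an interval of length $\frac\gamma{1-\gamma}$. Write $W=Y-Q^\star$. For $k\in I(s)$, unrolling \eqref{eq:ref} gives
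\begin{equation}\label{eq:wlocal}
W_{r,e}^k=(1-\eta)^eW_r+\sum_{j=0}^{e-1}\eta(1-\eta)^{e-1-j}\,\xi_{rE+j}^k,
\end{equation}
while $W_{r,e}^k=W_r$ for $k\notin I(s)$. Averaging \eqref{eq:wlocal} at $e=E$ over $I(s)$, and starting from $W_0=0$, we obtain
\[
W_r=\sum_{k\in I(s)}\sum_{t=0}^{rE-1}\frac{\eta(1-\eta)^{rE-1-t}}{N(s)}\,\xi_t^k.
\]
The squares of these coefficients sum to at most $\frac{\eta^2}{N(s)}\sum_{j\ge0}(1-\eta)^{2j}\le\frac\eta\Nmin$. For $e<E$, formula \eqref{eq:wlocal} does not enlarge them, and it adds at most $E-1$ new variables with coefficients at most $\eta$. So in every case the squared coefficients sum to at most $v$. By \eqref{eq:hoeffding}, each such entry exceeds $w$ in absolute value with probability at most $2e^{-L}$. Now consider the event
\begin{equation}\label{eq:event}
\|Y_R-Q^\star\|\le w\quad\text{and}\quad\|Y_{r,e}^k-Q^\star\|\le w\quad\text{for all }k,\ 0\le r<R,\ 0\le e<E.
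\end{equation}
Since $Y_{0,0}^k=Q^\star$, it involves at most $NT$ random tables. It therefore fails with probability at most $2|\SM||\AM|NTe^{-L}\le\delta$. The rest of the proof is deterministic and assumes \eqref{eq:event}.

\medskip\noindent\textbf{Bounding $Q-Y$.}
Write $D=Q-Y$, and set
\[
c:=\frac{\gamma w}{1-\gamma},\qquad \rho_e:=\gamma+(1-\gamma)(1-\eta)^e\le1.
\]
Then $\gamma(c+w)=c$, $\rho_0=1$ and $\rho_{e+1}=(1-\eta)\rho_e+\eta\gamma$. Suppose that $\|D_r\|\le c+u$ for some $r<R$ and $u\ge0$. We claim that for every $k$,
\begin{equation}\label{eq:claim}
\|D_{r,e}^k\|_{\SM_k}\le c+\rho_eu,\qquad e=0,\dots,E.
\end{equation}
This holds for $e=0$. Assume it for some $e<E$. The entries of $D_{r,e}^k$ outside $\SM_k$ are those of $D_r$, so $\|D_{r,e}^k\|\le c+u$. With \eqref{eq:event}, this gives $\|Q_{r,e}^k-Q^\star\|\le c+u+w$. Subtract \eqref{eq:ref} from \eqref{eq:update} and apply \eqref{eq:max}:
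\[
\|D_{r,e+1}^k\|_{\SM_k}\le(1-\eta)(c+\rho_eu)+\eta\gamma(c+u+w)=c+\rho_{e+1}u.
\]
This proves \eqref{eq:claim}. Each entry of $D_{r+1}$ is an average of entries bounded by \eqref{eq:claim} at $e=E$, so $\|D_{r+1}\|\le c+\rho_Eu$. Start from $u=\|Q_0-Q^\star\|=\|D_0\|$ and repeat for $R$ rounds. Since $c+w=\frac w{1-\gamma}$, we get
\begin{equation}\label{eq:final}
\|Q_R-Q^\star\|\le\|D_R\|+w\le\rho_E^R\,\|Q_0-Q^\star\|+\frac w{1-\gamma}.
\end{equation}

\medskip\noindent\textbf{Evaluating the bound.}
From $(1-\eta)^{E-1}\le e^{-\eta(E-1)}\le\frac1{1+\eta(E-1)}$ we have
\[
1-\rho_E=(1-\gamma)\big(1-(1-\eta)^E\big)\ge\frac{(1-\gamma)\eta E}{1+\eta(E-1)}.
\]
As $\rho_E^R\le e^{-R(1-\rho_E)}$, \eqref{eq:final} implies \eqref{eq:main}. Under \eqref{eq:cond} we have $\eta(E-1)\le\frac1\Nmin\le1$. If also $0\le Q_0\le\frac1{1-\gamma}$, the right-hand side of \eqref{eq:main} is at most
\[
\frac{e^{-\ell}}{1-\gamma}+\frac{1}{(1-\gamma)^2}\sqrt{\frac{\eta L}{\Nmin}}\le\frac\varepsilon2+\frac\varepsilon2.\qedhere
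\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synq}]
Let $\theta:=\frac14\Nmin\varepsilon^2(1-\gamma)^4$, $B:=\frac{2(\ell+1)}{1-\gamma}\max\{1,\frac1\theta\}$ and $L:=2\log\frac{2|\SM||\AM|NB}{\delta}\ge1$. The choices
\[
\eta=\min\Big\{1,\frac\theta L\Big\},\qquad
E=\Big\lceil\frac1{\eta\Nmin}\Big\rceil,\qquad
R=\Big\lceil\frac{2\ell}{(1-\gamma)\eta E}\Big\rceil
\]
satisfy \eqref{eq:cond}. Since $\frac1\Nmin\le\eta E\le2$, they give
\[
R\le\Big\lceil\frac{2\ell\Nmin}{1-\gamma}\Big\rceil,\qquad
T\le\frac{2\ell}{(1-\gamma)\eta}+\frac2\eta\le BL.
\]
Finally, $\log\frac{2|\SM||\AM|NT}{\delta}\le\frac L2+\log L\le L$, so Theorem~\ref{thm:explicit} applies. Agent $k$ uses at most $|\SM_k||\AM|BL$ samples, which is the stated bound.
\end{proof}

\begin{rem}\label{rem:recover}
Theorem~\ref{thm:explicit} also gives the explicit form \cite[Theorem C.1]{jin}. With $L=\log\frac{6|\SM||\AM|TN}{\delta}$ and $\ell_0=\log\frac{10}{\varepsilon(1-\gamma)^2}$, the parameters there are
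\[
\eta=\frac{\Nmin\varepsilon^2(1-\gamma)^4}{1296L},\qquad
E\le1+\frac1{1.01\eta}\min\Big\{\frac{1-\gamma}{4\gamma},\frac1\Nmin\Big\},\qquad
T\ge\frac{1296\,\ell_0^2L}{\Nmin\varepsilon^2(1-\gamma)^5}.
\]
The first two conditions of \eqref{eq:cond} are immediate. The third holds because $(1-\gamma)\eta T\ge\ell_0^2$ and $\ell_0\ge\max\{2,\ell\}$.

The displayed condition on $\eta$ in \cite{jin} is an upper bound, glossed there as $\eta=\tilde\Omega(\Nmin\varepsilon^2(1-\gamma)^4)$. The last step of their proof requires $(1-\gamma)\eta T\ge4\ell_0^2$. Every smaller step size that meets this requirement also satisfies \eqref{eq:cond}.
\end{rem}

\begin{rem}\label{rem:necessary}
A lower bound on $\eta T$ is needed in any version of the theorem. Take $\RM\equiv1$ and $Q_0=0$, so that $Q^\star\equiv\frac1{1-\gamma}$. If all entries of all local tables are at least $g\ge0$ below $Q^\star$, then after one step of \eqref{eq:update} they are at least $(1-\eta(1-\gamma))g$ below it. Aggregation preserves this. Hence
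\[
\|Q_R-Q^\star\|\ge\frac{(1-\eta(1-\gamma))^T}{1-\gamma}\ge\frac{\gamma^T}{1-\gamma}.
\]
In particular, halving the initial error takes $\Omega(\frac1{1-\gamma})$ steps, however large $\Nmin$ is.
\end{rem}

\end{document}
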